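# A short proof of the stationarity hierarchy for mathematical programs with cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs with cone complementarity constraints in Euclidean spaces, Madariaga and Ramírez proved that regular strong stationarity implies Mordukhovich stationarity, which implies Clarke stationarity. They also proved that Clarke stationarity implies facial stationarity if the cone and its dual are minimal face lower semicontinuous at the values of the constraint maps. We give a short proof of this theorem, valid for every nonempty closed convex cone, that uses no coderivatives and no calculus of normal cones. The key observation is that, under the semicontinuity hypothesis, every Clarke Jacobian of the projection onto the cone fixes the primal minimal face and annihilates the dual one. An example shows that this hypothesis cannot be omitted. We also reprove the other relations of their hierarchy under the original hypotheses, with one sign convention made explicit.

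**Keywords.** Conic programming, complementarity constraints, facial stationarity, metric projection, Clarke Jacobian

## §1. Introduction

A mathematical program with cone complementarity constraints has the form

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad G(x)\in\mathsf K,\quad H(x)\in\mathsf K^*,\quad \langle G(x)\mid H(x)\rangle=0. \tag{CMPCC}$$

The spaces $\mathcal X$ and $\mathcal Y$ are Euclidean, $\mathsf K\subset\mathcal Y$ is a nonempty closed convex cone with dual $\mathsf K^*$, and $f\colon\mathcal X\to\mathbb R$ and $G,H\colon\mathcal X\to\mathcal Y$ are of class $C^1$. The usual constraint qualifications are unsuitable for such problems. One therefore works with several notions of stationarity, among them the Bouligand (B), strong (S), Mordukhovich (M), Clarke (C) and weak (W) ones. They have been studied at three levels of generality.

(i) For the nonnegative orthant, the multipliers are described by sign conditions; see Scheel and Scholtes [16] and Ye [19]. Harder [7] gave an elementary proof that local minimizers are M-stationary under a Guignard-type condition.

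(ii) For the semidefinite and second-order cones, Ding, Sun and Ye [4] and Ye and Zhou [20] worked with explicit formulas for normal cones.

(iii) For general cones, Wachsmuth [17, 18] and Mehlitz and Wachsmuth [11] developed strong and weak stationarity. Madariaga and Ramírez [9] introduced facial (F) stationarity and compared all these notions for proper cones.

The central result of the last paper, [9, Theorem 5.5], is the chain

$$\text{regular S}\ \Longrightarrow\ \text{M}\ \Longrightarrow\ \text{C}\ \Longrightarrow\ \text{F}. \tag{1.1}$$

The last implication assumes that $\mathsf K$ and $\mathsf K^*$ are minimal face lower semicontinuous at $G(\bar x)$ and $H(\bar x)$, where $\bar x$ is the point under study.

The proof in [9] is the only earlier one for general cones that we know of. It changes coordinates to express limiting normals to the complementarity set through the coderivative of the projection onto $\mathsf K$. It then applies, once in each direction, Mordukhovich's identity between the convexified coderivative and the Clarke Jacobian [13, (2.23)]. Finally, it uses a facial estimate of the limiting normal cone, which rests on further results about dual faces.

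None of these tools is needed. This paper does the following.

(i) It proves (1.1), under the same semicontinuity hypothesis, from Moreau's characterization of the projection, strict separation, and the theorems of Rademacher and Fubini. The implication C $\Rightarrow$ F comes from differentiating the projection along two rays on which it is affine. The implication M $\Rightarrow$ C takes one separation argument.

(ii) It shows by an example that, without semicontinuity, even an M-stationary point may fail to be F-stationary.

(iii) It gives direct proofs of the other three theorems of the hierarchy [9, Theorems 5.1, 5.3 and 5.7]. Their hypotheses of metric subregularity, polyhedricity and facial exposedness are kept where [9] imposes them. One definition needs a sign convention, explained in Remark 3.3.

Several ideas are borrowed. The combination of separation with Fubini's theorem is Clarke's, from his gradient formula [3, Theorem 2.5.1]. The use of semicontinuity to approximate vectors of a face comes from [9, Lemma 2.10]; we apply it to eigenvectors instead of normal vectors. Closest to our key observation is a result of Armijo, Bello-Cruz and Haeser [1, Theorem 2.1]. They differentiate along the ray through a point $z$ to show that every Clarke Jacobian of the projection at $z$ maps $z$ to its projection. A related link between projections and faces, due to Fodor and Pintea, is recalled in [2, Fact 2.3].

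Section 2 collects the background and Section 3 the definitions. Section 4 contains the theorems, and Section 5 closes with some comments.

## §2. Preliminaries

### 2.1. Notation

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for scalar products and norms, $\mathsf B(y;\rho)$ for an open ball, and $d(y,\mathsf S)$ for the distance from $y$ to a set $\mathsf S$. The orthogonal complement of $\mathsf S$ is $\mathsf S^\perp$. The polar of a cone $\mathsf S$ is $\mathsf S^\circ=\{y\mid(\forall a\in\mathsf S)\ \langle y\mid a\rangle\leqslant0\}$, and its dual is $\mathsf S^*=-\mathsf S^\circ$. On a linear operator, a star denotes the adjoint.

### 2.2. Cone theory

Let $P$ be the projection onto $\mathsf K$, which is $1$-Lipschitz, and let

$$\mathcal M=\{(s,s^*)\in\mathsf K\times\mathsf K^*\mid\langle s\mid s^*\rangle=0\}.$$

Moreau's characterization of the projection states that

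$$s=Py\iff(s,s-y)\in\mathcal M. \tag{2.1}$$

A *face* of $\mathsf K$ is a nonempty convex subcone $\mathsf F$ such that $a,b\in\mathsf K$ and $a+b\in\mathsf F$ imply $a,b\in\mathsf F$. For $w\in\mathsf K^*$, the set $\mathsf K\cap\{w\}^\perp$ is a face, and faces of this form are called *exposed*. The *minimal face* $\mathcal F_{\mathsf K}(s)$ is the intersection of all faces containing $s$. Since $\mathsf K^{**}=\mathsf K$, these definitions give

$$(s,s^*)\in\mathcal M\ \Longrightarrow\ \mathcal F_{\mathsf K}(s)\subset\{s^*\}^\perp\ \text{ and }\ \mathcal F_{\mathsf K^*}(s^*)\subset\{s\}^\perp. \tag{2.2}$$

Let $(s,s^*)\in\mathcal M$, $v\in\mathcal F_{\mathsf K}(s)$, $v^*\in\mathcal F_{\mathsf K^*}(s^*)$ and $t\geqslant0$. By (2.2), both $(s+tv,s^*)$ and $(s,s^*+tv^*)$ belong to $\mathcal M$. Hence (2.1) yields

$$P(s-s^*+tv)=s+tv\quad\text{and}\quad P(s-s^*-tv^*)=s. \tag{2.3}$$

**Definition 2.1.** The cone $\mathsf K$ is *minimal face lower semicontinuous* at $s\in\mathsf K$ if, whenever $s_n\to s$ in $\mathsf K$, each $v\in\mathcal F_{\mathsf K}(s)$ is the limit of vectors $v_n\in\mathcal F_{\mathsf K}(s_n)$.

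### 2.3. Variational analysis

Let $a$ be a point of a set $\mathsf S$. The *regular normal cone* $\widehat N_{\mathsf S}(a)$ consists of the vectors $\eta$ such that

$$\langle\eta\mid a'-a\rangle\leqslant o(\|a'-a\|)\quad\text{for }a'\in\mathsf S.$$

Replacing the right side by $\xi\|a'-a\|^2$, for some $\xi>0$, defines the *proximal normal cone* $N^\pi_{\mathsf S}(a)$. The *limiting normal cone* $N_{\mathsf S}(a)$ consists of the limits of vectors $\eta_n\in\widehat N_{\mathsf S}(a_n)$ with $a_n\to a$ in $\mathsf S$. Clearly $N^\pi_{\mathsf S}\subset\widehat N_{\mathsf S}\subset N_{\mathsf S}$. For convex $\mathsf S$, all three equal $\{\eta\mid(\forall a'\in\mathsf S)\ \langle\eta\mid a'-a\rangle\leqslant0\}$.

Let $\Omega$ be the set of points where $P$ is differentiable. By Rademacher's theorem, its complement is Lebesgue null. The *Clarke Jacobian* of $P$ at $z$ is

$$\partial^cP(z)=\operatorname{conv}\{\lim DP(y_n)\mid y_n\in\Omega,\ y_n\to z\}.$$

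It is nonempty, convex and compact, because $\|DP(y)\|\leqslant1$ on $\Omega$. The next fact is known [5, 12], and we include its proof.

**Lemma 2.2.** *Every $Q\in\partial^cP(z)$ is self-adjoint.*

*Proof.* The maximum $\psi(y)=\max_{p\in\mathsf K}\big(\langle y\mid p\rangle-\frac12\|p\|^2\big)$ is attained at $Py$. Therefore

$$\langle Py\mid h\rangle\leqslant\psi(y+h)-\psi(y)\leqslant\langle P(y+h)\mid h\rangle,$$

so $\nabla\psi=P$. For $y\in\Omega$, the derivative $DP(y)$ is thus a Hessian, and it is self-adjoint by the symmetry of second Fréchet derivatives. Limits and convex combinations preserve this property. □

## §3. Stationary points

From now on, $\bar x$ is a feasible point of (CMPCC), and

$$s=G(\bar x),\quad s^*=H(\bar x),\quad z=s-s^*,\quad \mathsf F=\mathcal F_{\mathsf K}(s),\quad \mathsf F'=\mathcal F_{\mathsf K^*}(s^*).$$

A *multiplier* is a pair $(\mu,\mu^*)\in\mathcal Y^2$ such that

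$$\nabla f(\bar x)+DG(\bar x)^*\mu+DH(\bar x)^*\mu^*=0.$$

The notions below are those of [9, Section 4]. We begin with the four that occur in (1.1).

**Definition 3.1.** The point $\bar x$ is

(i) *regular S-stationary* if some multiplier lies in $\widehat N_{\mathcal M}(s,s^*)$;

(ii) *M-stationary* if some multiplier lies in $N_{\mathcal M}(s,s^*)$;

(iii) *C-stationary* if some multiplier satisfies $Q(\mu+\mu^*)=\mu^*$ for some $Q\in\partial^cP(z)$;

(iv) *F-stationary* if some multiplier lies in $N_{\mathsf F}(s)\times N_{\mathsf F'}(s^*)$.

In [9], C-stationarity asks for a multiplier of the form $(Q\lambda-\lambda,-Q\lambda)$. This is the same as (iii), with $\lambda=-(\mu+\mu^*)$.

The rest of this section is needed only for Section 4.2. Let $T_{\mathsf S}(a)$ be the Bouligand tangent cone, that is, the set of limits of vectors $d_n$ with $a+t_nd_n\in\mathsf S$ and $t_n\downarrow0$. Define

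$$\begin{aligned}
\mathsf E&=\mathsf K\cap\{s^*\}^\perp,&\quad \mathsf A&=\mathsf E\cap(\mathsf E')^\perp,&\quad \mathsf C&=T_{\mathsf K}(s)\cap\{s^*\}^\perp,\\
\mathsf E'&=\mathsf K^*\cap\{s\}^\perp,& \mathsf A'&=\mathsf E'\cap\mathsf E^\perp,& \mathsf C'&=T_{\mathsf K^*}(s^*)\cap\{s\}^\perp.
\end{aligned}$$

The sets $\mathsf E$ and $\mathsf E'$ are the dual faces $\mathsf K\cap(\mathsf F')^\perp$ and $\mathsf K^*\cap\mathsf F^\perp$ used in [9]. Indeed, $s^*\in\mathsf F'$, and (2.2) applied to $(v,s^*)$ shows that every $v\in\mathsf E$ is orthogonal to $\mathsf F'$. The argument for $\mathsf E'$ is symmetric.

We use the elementary formulas $\widehat N_{\mathsf S}(a)=T_{\mathsf S}(a)^\circ$ and, for a closed convex cone $\mathsf S$,

$$N_{\mathsf S}(a)=\mathsf S^\circ\cap\{a\}^\perp,\qquad T_{\mathsf S}(a)=N_{\mathsf S}(a)^\circ;$$

see [15, Chapter 6]. They give $N_{\mathsf K}(s)=-\mathsf E'$, hence $(\mathsf E')^\circ=-T_{\mathsf K}(s)$. From this and its symmetric counterpart,

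$$N_{\mathsf E'}(s^*)=-\mathsf C\quad\text{and}\quad N_{\mathsf E}(s)=-\mathsf C'. \tag{3.1}$$

The cone $\mathsf K$ is *polyhedric* with respect to $(s,s^*)$ if $\mathsf C$ is the closure of

$$\mathsf R=\{w\in\{s^*\}^\perp\mid s+tw\in\mathsf K\text{ for all small }t>0\}.$$

Since $\mathsf R$ is the cone of feasible directions of $\mathsf E$ at $s$, we have $\mathsf R^\circ=N_{\mathsf E}(s)$. Thus polyhedricity implies

$$N_{\mathsf E}(s)=\mathsf C^\circ. \tag{3.2}$$

**Definition 3.2.** Let $\mathfrak F$ be the feasible set of (CMPCC). The point $\bar x$ is

(i) *B-stationary* if $-\nabla f(\bar x)\in\widehat N_{\mathfrak F}(\bar x)$;

(ii) *proximal S-stationary* if some multiplier lies in $N^\pi_{\mathcal M}(s,s^*)$;

(iii) *Wachsmuth S-stationary* if some multiplier lies in $N_{\mathsf E}(s)\times N_{\mathsf E'}(s^*)$;

(iv) *Wachsmuth W-stationary* if some multiplier lies in $N_{\mathsf A}(s)\times N_{\mathsf A'}(s^*)$;

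(v) *Wachsmuth L-S-stationary* if there is a self-adjoint linear operator $L$ that commutes with the projection onto $\mathsf C$ and satisfies

$$(\forall w\in\mathsf C)\quad P(z+tw)=s+tL^2w+o(t)\quad\text{as }t\downarrow0, \tag{3.3}$$

and some multiplier satisfies $L^2(\mu-\mu^*)+\mu^*\in\mathsf C^\circ$ and $\mu^*\in-\mathsf C$.

**Remark 3.3.** In [9], item (v) is written in terms of $N_{\mathsf E'}(s^*)=-\mathsf C$. Commuting with the projection onto $-\mathsf C$ is the same as commuting with the projection onto $\mathsf C$. The expansion, however, is stated there for $w\in-\mathsf C$, without specifying the sign of $t$. Our (3.3) corresponds to reading it with $t\uparrow0$.

This choice is forced. Take $\mathsf K=\mathbb R_+$ and $s=s^*=0$. Reading the expansion with $t\downarrow0$ gives $L=0$ and leaves $\mu$ unrestricted, while a two-sided reading admits no $L$. In both cases [9, Theorem 5.3(v)] would fail.

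## §4. Relations between stationary points

### 4.1. The main theorem

The following statement contains [9, Theorem 5.5].

**Theorem 4.1.** *Let $\mathsf K$ be a nonempty closed convex cone and $\bar x$ a feasible point of (CMPCC).*

*(i) If $\bar x$ is regular S-stationary, then it is M-stationary.*

*(ii) If $\bar x$ is M-stationary, then it is C-stationary.*

*(iii) Assume that $\mathsf K$ and $\mathsf K^*$ are minimal face lower semicontinuous at $s$ and $s^*$, respectively. If $\bar x$ is C-stationary, then it is F-stationary.*

*In each implication the multiplier is unchanged.*

*Proof.* (i): This is the inclusion $\widehat N_{\mathcal M}\subset N_{\mathcal M}$.

(ii): Let $(\mu,\mu^*)\in N_{\mathcal M}(s,s^*)$ and put $\nu=\mu+\mu^*$. Suppose that $\mu^*$ lies outside the compact convex set $\{Q\nu\mid Q\in\partial^cP(z)\}$. Strict separation and Lemma 2.2 provide $h\in\mathcal Y$ and $c\in\mathbb R$ with

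$$(\forall Q\in\partial^cP(z))\quad\langle\mu^*\mid h\rangle<c<\langle\nu\mid Qh\rangle. \tag{4.1}$$

Since $DP$ is bounded and its cluster values at $z$ belong to $\partial^cP(z)$, there is $\rho>0$ such that $\langle\nu\mid DP(y)h\rangle>c$ for all $y\in\Omega\cap\mathsf B(z;2\rho)$.

Fix $t>0$ with $t\|h\|<\rho$. By Fubini's theorem, for almost every $y\in\mathsf B(z;\rho)$ we have $y+\tau h\in\Omega$ for almost every $\tau\in[0,t]$. Integrating the derivative of the Lipschitz function $\tau\mapsto\langle\nu\mid P(y+\tau h)\rangle$ gives

$$\langle\nu\mid P(y+th)-Py\rangle\geqslant ct. \tag{4.2}$$

By continuity, (4.2) holds for every $y\in\mathsf B(z;\rho)$.

Now take $(s_n,s_n^*)\to(s,s^*)$ in $\mathcal M$ and $(\mu_n,\mu_n^*)\in\widehat N_{\mathcal M}(s_n,s_n^*)$ converging to $(\mu,\mu^*)$. Fix $n$ so large that $y_n=s_n-s_n^*\in\mathsf B(z;\rho)$, and put $\Delta_t=P(y_n+th)-Py_n$. Then $\|\Delta_t\|\leqslant t\|h\|$, and (2.1) shows that $(s_n+\Delta_t,\ s_n^*+\Delta_t-th)\in\mathcal M$. The definition of a regular normal, followed by (4.2), gives

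$$t\langle\mu_n^*\mid h\rangle+o(t)\ \geqslant\ \langle\mu_n+\mu_n^*\mid\Delta_t\rangle\ \geqslant\ ct-t\|h\|\,\|\mu_n+\mu_n^*-\nu\|.$$

Divide by $t$, let $t\downarrow0$, and then let $n\to\infty$. We obtain $\langle\mu^*\mid h\rangle\geqslant c$, which contradicts (4.1).

(iii): We claim that every $Q\in\partial^cP(z)$ satisfies

$$Qv=v\quad(v\in\mathsf F)\qquad\text{and}\qquad Qv^*=0\quad(v^*\in\mathsf F'). \tag{4.3}$$

These identities are preserved by convex combinations, so we may assume that $Q=\lim DP(y_n)$ with $y_n\to z$ in $\Omega$. By (2.1), the pairs $(s_n,s_n^*)=(Py_n,Py_n-y_n)$ lie in $\mathcal M$ and converge to $(s,s^*)$. Semicontinuity provides $v_n\in\mathcal F_{\mathsf K}(s_n)$ and $v_n^*\in\mathcal F_{\mathsf K^*}(s_n^*)$ with $v_n\to v$ and $v_n^*\to v^*$. Differentiating (2.3), written at $(s_n,s_n^*)$, at $t=0^+$ gives

$$DP(y_n)v_n=v_n\quad\text{and}\quad DP(y_n)v_n^*=0.$$

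Letting $n\to\infty$ proves (4.3).

If $Q(\mu+\mu^*)=\mu^*$, then Lemma 2.2 and (4.3) yield

$$\langle\mu\mid v\rangle=\langle\mu+\mu^*\mid v-Qv\rangle=0,\qquad\langle\mu^*\mid v^*\rangle=\langle\mu+\mu^*\mid Qv^*\rangle=0.$$

Thus $\mu\in\mathsf F^\perp\subset N_{\mathsf F}(s)$ and $\mu^*\in(\mathsf F')^\perp\subset N_{\mathsf F'}(s^*)$. □

The semicontinuity hypothesis cannot be deleted, even for proper cones. Our example is the cone over the convex hull of a circle and a segment, the classical convex body whose extreme points do not form a closed set [14, §18].

**Example 4.2.** Let $\mathcal Q=\{a\in\mathbb R^3\mid a_0\geqslant\|(a_1,a_2)\|\}$ and $e=(1,1,0)$. In $\mathcal Y=\mathbb R^3\times\mathbb R$, put $u=(0,0,0,1)$ and consider the proper cone

$$\mathsf K=(\mathcal Q\times\{0\})+\mathbb R_+(e,1)+\mathbb R_+(e,-1).$$

Its dual is $\mathsf K^*=\{(a,b)\mid a\in\mathcal Q,\ |b|\leqslant\langle a\mid e\rangle\}$. Let $s=(e,0)$ and $s^*=0$. With $\theta_n=1/n$, the points

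$$s_n=(1,\cos\theta_n,\sin\theta_n,0),\qquad s_n^*=\theta_n(1,-\cos\theta_n,-\sin\theta_n,0)$$

form pairs in $\mathcal M$ that converge to $(s,s^*)$.

The inequality $|b|\leqslant\langle a\mid e\rangle$ is strict at $s_n^*$. Hence, if $(p,p^*)\in\mathcal M$ is close to $(s_n,s_n^*)$, then $p^*\pm\delta u\in\mathsf K^*$ for small $\delta>0$. Pairing these vectors with $p$ gives $\langle u\mid p\rangle=0$. Therefore $(u,0)\in\widehat N_{\mathcal M}(s_n,s_n^*)$, and so $(u,0)\in N_{\mathcal M}(s,s^*)$.

Take $\mathcal X=\mathcal Y^2$, $(G,H)=\mathrm{Id}$, $f(p,p^*)=-\langle u\mid p\rangle$ and $\bar x=(s,s^*)$. The only multiplier is $(u,0)$, so $\bar x$ is M-stationary and hence C-stationary. However, $2s=(e,1)+(e,-1)$ implies $(e,1)\in\mathsf F$, and $\langle u\mid(e,1)-s\rangle=1$. Thus $\bar x$ is not F-stationary.

The hypothesis on $\mathsf K^*$ holds here, since $\mathsf F'=\{0\}$. Exchanging the roles of the two cones shows that neither of the two hypotheses can be dropped.

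### 4.2. The remaining relations

The next three theorems contain Theorems 5.1, 5.3 and 5.7 of [9]. Throughout, $\mathsf K$ is a nonempty closed convex cone, $\bar x$ is feasible, and $\Phi=(G,H)$.

Part (ii) of the first theorem is deduced in [9] from a result of Henrion, Jourani and Outrata [8]. We use instead two standard devices, exact penalization [3, Proposition 2.4.3] and a quadratic penalty.

**Theorem 4.3.**

*(i) If $\bar x$ is regular S-stationary, then it is B-stationary.*

*(ii) Assume that $x\mapsto\Phi(x)-\mathcal M$ is metrically subregular at $(\bar x,0)$, that is, $d(x,\mathfrak F)\leqslant\kappa\,d(\Phi(x),\mathcal M)$ near $\bar x$ for some $\kappa>0$. If $\bar x$ is B-stationary, then it is M-stationary.*

*Proof.* Put $g=\nabla f(\bar x)$.

(i): Let $\eta\in\widehat N_{\mathcal M}(\Phi(\bar x))$ be a multiplier. For $x\in\mathfrak F$,

$$\langle-g\mid x-\bar x\rangle=\langle\eta\mid\Phi(x)-\Phi(\bar x)\rangle+o(\|x-\bar x\|)\leqslant o(\|x-\bar x\|).$$

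(ii): Put $\delta(x)=d(\Phi(x),\mathcal M)$ and $c=\kappa(\|g\|+1)$, and fix $\varepsilon\in\,]0,1]$. The function $\ell(x)=\langle g\mid x-\bar x\rangle+\varepsilon\|x-\bar x\|$ is $(\|g\|+1)$-Lipschitz and is nonnegative on $\mathfrak F$ near $\bar x$. Comparing $x$ with a nearest feasible point shows that $\ell\geqslant-c\delta$ on some closed ball $V$ centered at $\bar x$.

For $k>0$, let $x_k$ minimize $\ell(x)+\varepsilon\|x-\bar x\|+k\delta(x)^2$ over $V$. This function vanishes at $\bar x$, so

$$\varepsilon\|x_k-\bar x\|+k\delta(x_k)^2\leqslant c\,\delta(x_k).$$

It follows that $k\delta(x_k)\leqslant c$ and $\varepsilon\|x_k-\bar x\|\leqslant c^2/k$. Choose $k$ so large that $x^\varepsilon=x_k$ is interior to $V$ and within distance $\varepsilon$ of $\bar x$.

Let $m^\varepsilon$ be a point of $\mathcal M$ nearest to $\Phi(x^\varepsilon)$. Then $\eta^\varepsilon=2k(\Phi(x^\varepsilon)-m^\varepsilon)$ belongs to $\widehat N_{\mathcal M}(m^\varepsilon)$, and $\|\eta^\varepsilon\|\leqslant2c$. Since $\delta(x)\leqslant\|\Phi(x)-m^\varepsilon\|$ with equality at $x^\varepsilon$, the point $x^\varepsilon$ is a local minimizer of

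$$\langle g\mid x-\bar x\rangle+2\varepsilon\|x-\bar x\|+k\|\Phi(x)-m^\varepsilon\|^2.$$

Hence $\|g+D\Phi(x^\varepsilon)^*\eta^\varepsilon\|\leqslant2\varepsilon$. As $\varepsilon\downarrow0$, we have $x^\varepsilon\to\bar x$ and $m^\varepsilon\to\Phi(\bar x)$. Any cluster point of the bounded family $(\eta^\varepsilon)$ is therefore a multiplier in $N_{\mathcal M}(\Phi(\bar x))$. □

In the next theorem, (iii) goes back to [10, Lemma 3.9]. The expansion used for (v) is a special case of a theorem of Haraux [6], and we prove the case we need.

**Theorem 4.4.**

*(i) If $\bar x$ is proximal S-stationary, then it is regular S-stationary.*

*(ii) If $\bar x$ is regular S-stationary, then it is Wachsmuth S-stationary.*

*(iii) The converse of (ii) holds if $\mathsf K$ is polyhedric with respect to $(s,s^*)$.*

*(iv) If $\bar x$ is Wachsmuth S-stationary, then it is Wachsmuth W-stationary.*

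*(v) If $\mathsf K$ is polyhedric with respect to $(s,s^*)$, then Wachsmuth S-stationarity and L-S-stationarity of $\bar x$ are equivalent.*

*Proof.* (i): This is the inclusion $N^\pi_{\mathcal M}\subset\widehat N_{\mathcal M}$.

(ii): The convex sets $\mathsf E\times\{s^*\}$ and $\{s\}\times\mathsf E'$ lie in $\mathcal M$. A regular normal to $\mathcal M$ at $(s,s^*)$ is therefore normal to both.

(iii): Let $(d,d^*)\in T_{\mathcal M}(s,s^*)$. Then $d\in T_{\mathsf K}(s)$ and $d^*\in T_{\mathsf K^*}(s^*)$, so $\langle d\mid s^*\rangle\geqslant0$ and $\langle s\mid d^*\rangle\geqslant0$. Differentiating the complementarity equation shows that these two numbers sum to zero. Hence $(d,d^*)\in\mathsf C\times\mathsf C'$.

By (3.1) and (3.2), $\mathsf C'=-\mathsf C^\circ$, and a Wachsmuth S-multiplier lies in $\mathsf C^\circ\times(-\mathsf C)$. Thus $\langle\mu\mid d\rangle\leqslant0$ and $\langle\mu^*\mid d^*\rangle\leqslant0$. It follows that $(\mu,\mu^*)\in T_{\mathcal M}(s,s^*)^\circ=\widehat N_{\mathcal M}(s,s^*)$.

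(iv): We have $\mathsf A\subset\mathsf E$ and $\mathsf A'\subset\mathsf E'$, and passing to normal cones of convex sets reverses inclusions.

(v): For $w\in\mathsf R$ and small $t>0$, we have $(s+tw,s^*)\in\mathcal M$, so $P(z+tw)=s+tw$. Since $P$ is Lipschitz and $\mathsf R$ is dense in $\mathsf C$, it follows that $P(z+tw)=s+tw+o(t)$ for all $w\in\mathsf C$. Thus (3.3) says exactly that $L^2w=w$ on $\mathsf C$.

In particular, $L=\mathrm{Id}$ is admissible. For any admissible $L$ and any $w\in\mathsf C$,

$$\langle L^2(\mu-\mu^*)+\mu^*\mid w\rangle=\langle\mu\mid w\rangle.$$

So the L-S conditions reduce to $(\mu,\mu^*)\in\mathsf C^\circ\times(-\mathsf C)$. By (3.1) and (3.2), this is the Wachsmuth S condition. □

**Theorem 4.5.**

*(i) If $\bar x$ is Wachsmuth W-stationary, then it is F-stationary.*

*(ii) The converse holds if $\mathsf F$ and $\mathsf F'$ are exposed, in particular if $\mathsf K$ and $\mathsf K^*$ are facially exposed.*

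*Proof.* (i): Applying (2.2) to $(s,w)$ for each $w\in\mathsf E'$, including $w=s^*$, gives $\mathsf F\subset\mathsf A$. Symmetrically, $\mathsf F'\subset\mathsf A'$. The normal cones satisfy the reverse inclusions.

(ii): If $\mathsf F=\mathsf K\cap\{w\}^\perp$ with $w\in\mathsf K^*$, then $w\in\mathsf E'$, and so $\mathsf A\subset\mathsf F$. Hence $\mathsf A=\mathsf F$, and likewise $\mathsf A'=\mathsf F'$. □

## §5. Conclusions and comments

The chain (1.1) follows from the description (2.1) of the complementarity set by the projection, together with elementary differentiation and separation. We end with three comments.

(i) The two nontrivial parts of Theorem 4.1 are proved independently. In particular, the proof of C $\Rightarrow$ F involves no normal vector to $\mathcal M$.

(ii) No proof uses that $\mathsf K$ is pointed or has interior points. Finite dimensionality is used throughout, by way of compactness and Rademacher's theorem.

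(iii) Example 4.2 shows that semicontinuity cannot simply be removed from Theorem 4.1(iii). It does not show that semicontinuity is necessary. The proof uses it only along the sequences $(Py_n,Py_n-y_n)$ with $y_n\to z$ in $\Omega$, and only to obtain (4.3).

## References

[1] Armijo, N.F., Bello-Cruz, Y., Haeser, G.: A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem. arXiv:2401.04657 (2024)

[2] Bauschke, H.H., Tung, T.T.: The Güntürk-Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002 (2026)

[3] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[4] Ding, C., Sun, D., Ye, J.J.: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. **147**, 539–579 (2014)

[5] Fitzpatrick, S., Phelps, R.R.: Differentiability of the metric projection in Hilbert space. Trans. Amer. Math. Soc. **270**, 483–501 (1982)

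[6] Haraux, A.: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. J. Math. Soc. Jpn. **29**, 615–631 (1977)

[7] Harder, F.: A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. J. Nonsmooth Anal. Optim. **2**, 6903 (2021)

[8] Henrion, R., Jourani, A., Outrata, J.: On the calmness of a class of multifunctions. SIAM J. Optim. **13**, 603–618 (2002)

[9] Madariaga, J.I., Ramírez C., H.: Facial approach for constructing stationary points for mathematical programs with cone complementarity constraints.

[10] Mehlitz, P.: Contributions to Complementarity and Bilevel Programming in Banach Spaces. Ph.D. thesis, Technische Universität Bergakademie Freiberg (2017)

[11] Mehlitz, P., Wachsmuth, G.: Weak and strong stationarity in generalized bilevel programming and bilevel optimal control. Optimization **65**, 907–935 (2016)

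[12] Meng, F., Sun, D., Zhao, G.: Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization. Math. Program. **104**, 561–581 (2005)

[13] Mordukhovich, B.S.: Generalized differential calculus for nonsmooth and set-valued mappings. J. Math. Anal. Appl. **183**, 250–288 (1994)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[15] Rockafellar, R.T., Wets, R.J.B.: Variational Analysis, 3rd printing. Springer, New York (2009)

[16] Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)

[17] Wachsmuth, G.: Mathematical programs with complementarity constraints in Banach spaces. J. Optim. Theory Appl. **166**, 480–507 (2015)

[18] Wachsmuth, G.: Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity. Set-Valued Var. Anal. **25**, 133–175 (2017)

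[19] Ye, J.J.: Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. J. Math. Anal. Appl. **307**, 350–369 (2005)

[20] Ye, J.J., Zhou, J.: First-order optimality conditions for mathematical programs with second-order cone complementarity constraints. SIAM J. Optim. **26**, 2820–2846 (2016)
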